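\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\textbf{LOSS OF INVERTIBILITY IN\\[2pt]
COMPOUND POISSON FICOGARCH PROCESSES}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
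\end{center}

\begin{quotation}
\noindent\textit{Abstract:}
The volatility of a stationary COGARCH$(1,1)$ process is a function of past
prices. We ask whether this survives fractional integration. The noise is
compound Poisson, and its jumps have a bounded, symmetric, unimodal density and
a finite fourth moment. Fix the ratio $\beta_1/\alpha_1$ of the
FICOGARCH$(1,d,1)$ parameters anywhere in the stationarity region. If
$\alpha_1$ is below an explicit bound and the jumps have finite Fisher
information for scale, the answer is yes. For large $\alpha_1$ it is no, and we
determine the size of the failure. The best forecast of the next price jump
from the entire past has excess logarithmic loss
$p\log\alpha_1+O(\log\log\alpha_1)$ over a forecast that knows the volatility.
Here $p\in(0,1)$ is the probability that a fluid queue fed by the fractional
subordinator is busy. The main tool is a linear bound on the expected number of
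zeros of a power-law shot noise, which is uniform over all predictable
amplitudes.
\end{quotation}

\section{Introduction}

GARCH models are distinguished from other volatility models by having one
source of randomness. In practice this matters because the volatility can then
be computed from past prices, a property called invertibility. Residuals,
volatility forecasts and quasi-likelihoods are all built on it.

\citet{HKS} introduced the fractionally integrated COGARCH (FICOGARCH)
process, a continuous-time model with a single driving L\'evy process and a
power-law memory kernel. They constructed a stationary version, fitted it to
exchange rates, and proposed quasi-likelihood estimation as a next step. To our
knowledge its invertibility has not been examined. If the noise has a Brownian
component, the volatility can be read off the quadratic variation. All
simulations and fits in \citet{HKS}, however, use compound Poisson noise with
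normal jumps. We show that in this case the stationarity region contains both
invertible models and models whose volatility is hidden.

\subsection{Review of invertibility in volatility models}

Two notions are in use. The one of \citet{GA} and \citet{SM} asks that the
natural recursion for the volatility forget a wrong starting value. The one of
\citet{Tong}, which we adopt, asks only that the volatility be \emph{some}
measurable function of past observations. Failure of the first notion
disqualifies one algorithm, while failure of the second disqualifies all of
them.

Contraction conditions that are sufficient for invertibility are given by
\citet{SM}, \citet{Win} and \citet{BGKW}. Local invertibility of non-linear
ARMA models is treated by \citet{CT}, and linear L\'evy driven moving averages
by \citet{Sauri}. The work closest to ours is \citet{Sor}. For the EGARCH
model of \citet{Nel} and for the VGARCH model, both of order one, he shows that
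the sign of a Lyapunov exponent decides whether the recursion forgets its
start, unless the exponent is zero. He leaves open whether the volatility is a
measurable function of the past in the unstable case.

In those two models the state is a real number and the exponent is an explicit
expectation. The FICOGARCH state is infinite-dimensional, and we know of no such
formula for it. We shall nevertheless prove non-invertibility in Tong's sense,
and find the leading order of the information that is missing.

\subsection{The FICOGARCH$(1,d,1)$ process}

Let $L$ be a two-sided compound Poisson process with rate $\rho$, jump times
$T_n$ and jumps $\varepsilon_n$. Put $z_n=\varepsilon_n^2$ and $S=[L,L]$. We
assume throughout:
\begin{itemize}
\item[(A)] $\varepsilon_0$ has a bounded symmetric density that is
non-increasing on $(0,\infty)$, and $\E\varepsilon_0^4<\infty$.
\end{itemize}
For $a>0$ and $d\in(-0.5,0)$, the fractional subordinator of \citet{HKS} can be
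written as
\[
S^{a,d}_t=\int_0^tY_s\,\dd s,\qquad
Y_t=\sum_{T_j<t}z_j\,k(t-T_j),\qquad k(t)=|d|(a+t)^{d-1}.
\]
The model has parameters $\alpha_0,\alpha_1,\beta_1>0$ and reads
\begin{equation}\label{model}
\dd G_t=\sigma_t\,\dd L_t,\qquad
\dd\sigma_t^2=-\beta_1(\sigma^2_t-\alpha_0)\,\dd t
+\alpha_1\sigma_t^2\,\dd S_t^{a,d}.
\end{equation}
We always impose the stationarity condition of \citet[Section~2.2]{HKS},
\[
\kappa:=\beta_1/\alpha_1>\kappa_0:=a^d\,\E S_1 ,
\]
and work with the stationary solution
\begin{equation}\label{stat}
\sigma_t^2=\alpha_0\beta_1\int_0^\infty
\exp\big\{\alpha_1(S_t^{a,d}-S_{t-s}^{a,d}-\kappa s)\big\}\,\dd s .
\end{equation}

The COGARCH$(1,1)$ process of \citet{KLM} has $\sigma^2_{t-}\dd S_t$ in place
of $\sigma^2_t\dd S^{a,d}_t$. Since $\sigma_{t-}^2\dd S_t=\dd[G,G]_t$ is
observed, its squared volatility equals
$\alpha_0+\alpha_1\int_{-\infty}^te^{-\beta_1(t-s)}\dd[G,G]_s$. In
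\eqref{model} the present volatility multiplies \emph{past} noise, and this
cancellation is lost. An overestimate of $\sigma^2_{T_n}$ gives an
underestimate of $z_n$, which pushes later estimates of $\sigma^2$ down. The
question is whether this correction settles or overshoots.

\bigskip

Section~\ref{s2} contains the two main results: an explicit region of
invertibility for jumps with finite Fisher information
(Theorem~\ref{thmA}), and the asymptotic size of the information loss as
$\alpha_1\to\infty$ with $\kappa$ fixed (Theorem~\ref{thmB}).
Section~\ref{s3} applies them to the fitted exchange rate models.
Section~\ref{s4} presents the bound on zeros of shot noise on which
Theorem~\ref{thmB} rests, and Section~\ref{s5} lists what remains open. The
proofs follow in the Appendix.

\section{Invertibility of the FICOGARCH process}\label{s2}

Let $\cG$ be the completed $\sigma$-field generated by the increments of $G$ on
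$(-\infty,0)$. All parameters are regarded as known.

\begin{definition}
The FICOGARCH process is \emph{invertible} if $\sigma_0$ is $\cG$-measurable.
\end{definition}

By stationarity and continuity of $\sigma$, this means that the increments of
$G$ and of $L$ generate the same filtration.

Insert an independent jump $\varepsilon_0$ at time $T_0=0$. This changes neither
$\sigma_0$ nor $\cG$, and it makes the pairs
$(T_{n+1}-T_n,\varepsilon_n)$, $n\in\mathbb Z$, i.i.d. Write $\Delta G_{T_n}$
for the price jump at $T_n$, let $\cT=\sigma(T_n,n\in\mathbb Z)$, and put
\[
\xi_n=\log z_n,\qquad H_n=\log(\sigma^2_{T_n}/\alpha_0),\qquad
y_n=\log\big((\Delta G_{T_n})^2/\alpha_0\big)=\xi_n+H_n .
\]
Given $\cT$, the variable $H_n$ is a function of $(\xi_j)_{j<n}$. We write $h$
for differential entropy, $\Ent$ for discrete entropy and $I$ for mutual
information; see \citet{Gray} for their basic properties. The
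\emph{information loss} is
\[
\cI:=I(\sigma_0;\Delta G_0\mid\cG).
\]
It is the expected logarithmic loss of the best density forecast of
$\Delta G_0$ based on $\cG$, minus that of the best forecast which also knows
$\sigma_0$.

\subsection{A fluid queue and the linearised inverse}

For $s\ge0$ define
\[
B(s)=S_0^{a,d}-S_{-s}^{a,d},\qquad \varphi(s)=B(s)-\kappa s,\qquad
M=\sup_{s\ge0}\varphi(s),\qquad p=\PP(M>0).
\]
Thus $M$ is the stationary content of a fluid queue with input $S^{a,d}$ and
output rate $\kappa$, and $p$ is the probability that the queue is busy. If
$\varphi$ has a unique maximiser $s^*$, let
\[
\Gamma=\sup_{s\ne s^*}\frac{\kappa|s-s^*|}{M-\varphi(s)}\ \ge1,
\]
and otherwise let $\Gamma=\infty$. For fixed $\kappa$ none of these quantities
depends on $\alpha_1$.

\begin{lemma}\label{queue}
\begin{enumerate}
\item[(i)] Almost surely $s^*$ is unique and belongs to
$\{-T_{-j}:j\ge0\}$. Moreover $\E M\le\E B(s^*)<\infty$,
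$\E\log\Gamma<\infty$ and $0<p\le\kappa_0/\kappa$.
\item[(ii)] $\alpha_1M\le H_0\le\alpha_1M+\log(2\Gamma)$.
\item[(iii)] Suppose $\Gamma<\infty$ and put $\Theta=\lceil64\Gamma^2\rceil$.
As a function of any finitely many $\xi_j$, $H_0$ extends analytically to the
complex polydisc of radius $1/\Theta$ around their given values. There it
differs from its central value by at most $1+\alpha_1B(s^*)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{info}
The information loss is finite, and
\begin{equation}\label{rate}
\cI=h(y_0\mid\cG)-h(\xi_0)
=\lim_{N\to\infty}\frac1N h(y_1,\dots,y_N\mid\cT)-h(\xi_0).
\end{equation}
The process is invertible if and only if $\cI=0$.
\end{lemma}

We next follow the effect of an error in one innovation. Keep the jump times,
$(\xi_j)_{j<0}$ and the observations $(y_n)_{n\ge1}$ fixed, and replace $\xi_0$
by a guess $s$. The reconstructed innovations are
\begin{equation}\label{inverse}
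x_0(s)=s,\qquad x_n(s)=y_n-H_n\big(x_0(s),\dots,x_{n-1}(s)\big),\quad n\ge1,
\end{equation}
where the fixed arguments of $H_n$ are suppressed. Put $u_n=x_n'(\xi_0)$. By
\eqref{model} and \eqref{stat},
\begin{equation}\label{logvol}
\frac{\dd}{\dd t}\log\sigma_t^2=c_t+\alpha_1(Y_t-\kappa),\qquad
c_t:=\alpha_0\beta_1/\sigma_t^2\in(0,\beta_1].
\end{equation}
Let $-v_t$ be the derivative at $s=\xi_0$ of the reconstructed
$\log\sigma_t^2$. Differentiation of \eqref{logvol} gives
\begin{equation}\label{lin}
\dot v_t=-c_tv_t-\alpha_1\sum_{0\le T_j<t}u_jz_jk(t-T_j),\qquad
v_0=0,\quad u_0=1,\quad u_n=v_{T_n}\ \ (n\ge1).
\end{equation}
In particular $u_n$ does not depend on $z_n$ or on anything after $T_n$.

\subsection{Weak feedback}

Equation \eqref{lin} is a Volterra equation with negative feedback, sampled at
random times. We treat it by an energy argument in the spirit of \citet{Levin},
after writing $k$ as a mixture of exponentials as in \citet{CC}.

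\begin{proposition}\label{stable}
We have $\E\sum_{n\ge0}u_n^2<\infty$ provided that
\begin{equation}\label{cond}
\alpha_1\beta_1a^d\le\frac{(\E S_1)^3}{(\var S_1)^2}.
\end{equation}
\end{proposition}

We say that the jumps have \emph{finite Fisher information for scale} if the
density $f_\xi$ of $\xi_0$ is absolutely continuous and
$\int(f_\xi')^2/f_\xi<\infty$. This condition and (A) hold for centred normal
and Laplace laws, and for Student laws with more than four degrees of freedom.

\begin{theorem}\label{thmA}
Assume (A), $\kappa>\kappa_0$ and \eqref{cond}, and let the jumps have finite
Fisher information for scale. Then the FICOGARCH$(1,d,1)$ process is
invertible.
\end{theorem}

The ratio $\kappa$ may be arbitrarily close to $\kappa_0$, and no moment of
$\sigma_0$ is required.

\subsection{Strong feedback}

We now fix $\kappa$ and let $\alpha_1$ grow. In this subsection $C$ denotes
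constants that depend only on $\kappa$, $a$, $d$ and the law of $L$. While the
queue is busy, $c_t$ is small and each jump should multiply the error by a
factor of order $\alpha_1$. While it is idle, $c_t$ is of order $\alpha_1$ and
absorbs this factor. The difficulty is that the terms of the sum in
\eqref{lin} have both signs and might cancel. Section~\ref{s4} controls such
cancellations and leads to the following bound.

\begin{proposition}\label{growth}
For $\alpha_1\ge3$ and $N\ge1$,
\[
\E\log^+|u_N|\ge N\,(p\log\alpha_1-C\log\log\alpha_1).
\]
\end{proposition}

Growth of errors is a local property. To turn it into a statement about all
estimators, we must bound the number of times the curve \eqref{inverse} folds
back on itself. The link between expansion and entropy goes back to
\citet{Pesin}, and our count of folds adapts the reparametrisation method of
\citet{Yom}. It is essential that the radius in Lemma~\ref{queue}(iii) does not
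depend on $\alpha_1$.

\begin{proposition}\label{cover}
For $\alpha_1\ge3$,
\[
\cI\ge\limsup_{N\to\infty}\frac1N\E\log^+|u_N|-C\log\log\alpha_1 .
\]
\end{proposition}

A matching upper bound comes from Lemma~\ref{queue}(ii), and we arrive at our
main result.

\begin{theorem}\label{thmB}
Assume (A), fix $\kappa>\kappa_0$, and let $\beta_1=\kappa\alpha_1$.
\begin{enumerate}
\item[(i)] For all $\alpha_1\ge3$,
\[
p\log\alpha_1-C\log\log\alpha_1\le\cI\le p\log\alpha_1+C .
\]
In particular, the FICOGARCH$(1,d,1)$ process is not invertible once $\alpha_1$
is sufficiently large.
\item[(ii)] For every $\theta\in(0,1)$,
\[
\lim_{\alpha_1\to\infty}\ \inf_{\widehat H}\
\PP\big(|\log(\sigma_0^2/\alpha_0)-\widehat H|>\alpha_1^{\theta}\big)=p,
\]
where the infimum is over all $\cG$-measurable $\widehat H$. The constant
$\widehat H=0$ attains this limit.
\end{enumerate}
\end{theorem}

By the criterion in (ii), an infinitely long continuous price record is
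asymptotically worth no more than the guess $\sigma_0^2=\alpha_0$.

\section{The fitted exchange rate models}\label{s3}

For centred normal jumps with variance $\tau^2$ we have $\E S_1=\rho\tau^2$ and
$\var S_1=3\rho\tau^4$. Condition \eqref{cond} becomes
\[
9\tau^2a^d\alpha_1\beta_1\le\rho .
\]
The fits in \citet[Section~3.2]{HKS} use $a=\rho=\tau=1$ and give the following
values.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $\alpha_1$ & $\beta_1$ & $\kappa/\kappa_0$ & $9\alpha_1\beta_1$\\
\hline
GBP/USD & 0.0274 & 0.1099 & 4.01 & 0.027\\
EUR/USD & 0.0390 & 0.1460 & 3.74 & 0.051\\
\hline
\end{tabular}
\end{center}
Both models are invertible by Theorem~\ref{thmA}. They remain so when
$\alpha_1$ and $\beta_1$ are multiplied by a common factor of at most $6$ and
$4.4$, respectively. No common factor affects the stationarity condition, but by
Theorem~\ref{thmB} every sufficiently large one destroys invertibility.

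\section{Zeros of shot noise with predictable amplitudes}\label{s4}

Let $0=T_0<T_1<\cdots$, $(z_j)_{j\ge0}$ and $k$ be as above, and let $\cA_0$ be
a $\sigma$-field independent of these times and marks. Put
$\cA_n=\cA_0\vee\sigma(T_1,\dots,T_n,z_0,\dots,z_{n-1})$. In this section
$(u_n)$ is \emph{any} real sequence such that $u_n$ is $\cA_n$-measurable and
$u_0\ne0$. Constants depend only on $a$, $d$ and the law of $L$. Define
\[
Q_n(t)=\sum_{j=0}^nu_jz_jk(t-T_j),\qquad
Z_n=\#\{t\in(T_n,T_{n+1}):Q_n(t)=0\}.
\]
We begin with a quantitative form of the total positivity of the kernel.

\begin{lemma}\label{det}
For $x_1,\dots,x_m,w_1,\dots,w_m\in(0,K]$,
\[
\big|\det\big((x_l+w_i)^{d-1}\big)_{l,i\le m}\big|
\ge(2K)^{-m(m-d)}\prod_{l<i}|x_l-x_i|\,|w_l-w_i| .
\]
\end{lemma}

It follows that $Q_n$ has at most $n$ zeros in $(T_n,\infty)$, so that
$\sum_{n<N}Z_n\le N^2$. We need a bound of order $N$. Think of $u_n$ as chosen
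by a controller who tries to make $Q_n$ small, and whose actions are distorted
by the factors $z_n$. For scalar systems, \citet{RS} show that such distortion
limits the achievable rate of decay. The next lemma gives a limit of this kind
for volumes, with a cost per step that does not depend on the dimension.

\begin{lemma}\label{steer}
Let $x,b_0,\dots,b_{R-1}\in\R^m$ be deterministic, let $w_i$ be a real Borel
function of $z_0,\dots,z_{i-1}$, and put $X=x+\sum_{i<R}w_iz_ib_i$. Let $J$ be
a set of $m$ indices for which $(b_i)_{i\in J}$ is a basis. Then, for
$\epsilon>0$ and every Borel set $A\subset\R^m$ with Lebesgue measure $|A|$,
\[
\PP\big(X\in A,\ |w_i|\ge\epsilon\text{ for all }i\in J\big)\le
C^R\Big(\frac{|A|}{\epsilon^m|\det(b_i)_{i\in J}|}\Big)^{1/3}.
\]
\end{lemma}

Because of the power-law kernel, the controller has to work in arbitrarily many
dimensions at once. As a result, no strategy achieves exponential decay.

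\begin{proposition}\label{small}
There is a constant $D_0$ such that, for $D\ge D_0$ and $0\le j\le n$ with
$n-j\le D^{6/5}$,
\[
\PP\big(|Q_n(T_{n+1})|<e^{-D}|u_j|\big)\le\exp(-D^{1/13}).
\]
\end{proposition}

So in $R$ steps the logarithm of the shot noise typically falls by at most
$R^{5/6}$ below that of an earlier amplitude. This is integrable against the
Poisson kernel of the half-plane, and Jensen's formula then bounds the number
of zeros.

\begin{theorem}\label{zeros}
Under (A) there is a constant $C$ such that, for all sequences $(u_n)$ as above
and all $N\ge1$,
\[
\E\sum_{n=0}^{N-1}Z_n\le CN .
\]
\end{theorem}

\section{Conclusion and outlook}\label{s5}

For compound Poisson noise satisfying (A) and having finite Fisher information
for scale, every ray $\beta_1=\kappa\alpha_1$ with $\kappa>\kappa_0$ begins with
invertible models and ends with non-invertible ones. A single source of
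randomness therefore does not make the FICOGARCH volatility observable. For
large $\alpha_1$ the information loss is governed by the busy probability of a
fluid queue.

We have not shown that there is exactly one transition on each ray.
Condition \eqref{cond} is only sufficient, and we have not computed the
constants in Theorem~\ref{thmB}, so intermediate values of $\alpha_1$ remain
undecided. Other open points are whether the term $\log\log\alpha_1$ is needed,
and what happens for pure jump noise of infinite activity, such as the variance
gamma process.

\appendix
\section{Appendix}

We write $\alpha=\alpha_1$ and $\beta=\beta_1$, and take $\alpha_0=1$, which
only rescales $G$. By (A), the density $f_z$ of $z_0$ is non-increasing on
$(0,\infty)$ and is at most $Cx^{-1/2}$. Hence
\begin{equation}\label{conc}
f_z\in L^{3/2},\qquad \PP(z_0\in A)\le C|A|^{1/2}\quad\text{for every interval }A .
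\end{equation}
Also $\E\xi_0^2<\infty$ and $f_\xi(x)=e^xf_z(e^x)\le1$, so $h(\xi_0)$ is finite.
The proofs for Section~\ref{s4} do not use Section~\ref{s2}.

\subsection*{Proofs of Section \ref{s2}}

\begin{proof}[Proof of Lemma \ref{queue}]
(i) Let $\delta=(\kappa-\kappa_0)/2$ and $M'=\sup_s(\varphi(s)+\delta s)$. Since
$B(s)=\int_0^\infty k(w)(S_{-w}-S_{-w-s})\,\dd w$ and $\int_0^\infty k=a^d$,
\[
\E M'\le a^d\,\E\sup_{s\ge0}\big(S_s-S_0-a^{-d}(\kappa-\delta)s\big)<\infty .
\]
Here we use that the supremum of a compound Poisson process with drift has
finite mean if the process has negative mean and finite variance
\citep[Chapter~X]{Asm}. From $0\le M\le M'$ and $\varphi(s)\le M'-\delta s$,
every maximiser satisfies $s^*\le M'/\delta$. Thus
$M\le B(s^*)\le(1+\kappa/\delta)M'$, and
\begin{equation}\label{far}
M-\varphi(s)\ge\delta s/2\ge\delta|s-s^*|/2\qquad\text{for }s\ge2M'/\delta .
\end{equation}

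Put $s_j=-T_{-j}$. As $Y$ decreases strictly between jumps, $\varphi$ is
strictly convex on each $[s_j,s_{j+1}]$, and every maximiser is one of the
$s_j$. For $i<j$, the difference $\varphi(s_j)-\varphi(s_i)$ is affine in
$z_{-j}$ with slope $\int_0^{s_j-s_i}k$. By Markov's and Chebyshev's
inequalities and \eqref{conc}, outside an event of probability $O(1/n)$ we have
\[
2M'/\delta\le s_n\le n^2,\qquad s_j-s_i\ge n^{-2},\qquad
|\varphi(s_j)-\varphi(s_i)|\ge n^{-8}\qquad(0\le i<j\le n).
\]
Then $s^*$ is unique, and $M-\varphi(s)\ge n^{-10}|s-s^*|$ holds at
$s_0,\dots,s_n$. By convexity it holds on all of $[0,s_n]$. With \eqref{far} we
get $\PP(\Gamma>Cn^{10})\le C/n$, so $\E\log\Gamma<\infty$.

Finally, $p\ge\PP(Y_0>\kappa)>0$, and the maximal ergodic inequality gives
$p\le\E Y_0/\kappa=\kappa_0/\kappa$.

(ii) Let $D(s)=\alpha(M-\varphi(s))$, so that
$\sigma_0^2=e^{\alpha M}\beta\int_0^\infty e^{-D(s)}\dd s$. We have
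$D(s)\ge\beta|s-s^*|/\Gamma$ for all $s$, and $D(s)\le\beta(s-s^*)$ for
$s\ge s^*$. Therefore
\begin{equation}\label{lap}
1\le\beta\int_0^\infty e^{-D(s)}\,\dd s\le2\Gamma .
\end{equation}

(iii) In the polydisc each $z_j$ changes by at most $2z_j/\Theta$. Let $E(s)$ be
the resulting change of $B(s)$. The coefficients of the $z_j$ in
$B(s)-B(s^*)$ all have the same sign, so
\[
\alpha|E(s)-E(s^*)|\le\frac{2\alpha}\Theta|B(s)-B(s^*)|
\le\frac2\Theta(1+\Gamma)D(s)\le\eta D(s),\qquad \eta:=\frac1{16\Gamma}.
\]
The perturbed value of $\sigma_0^2$ is
$e^{\alpha M+\alpha E(s^*)}\beta\int e^{-D(s)+\alpha(E(s)-E(s^*))}\dd s$, and
\[
\beta\int e^{-D}(e^{\eta D}-1)\,\dd s\le2\eta\beta\int e^{-D/2}\,\dd s
\le8\eta\Gamma=\tfrac12 .
\]
By \eqref{lap}, the perturbed value equals
$\sigma_0^2e^{\alpha E(s^*)}(1+w)$ with $w$ analytic and $|w|\le1/2$. Since
$|E(s^*)|\le B(s^*)$, the claim follows by taking logarithms.
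\end{proof}

\begin{proof}[Proof of Lemma \ref{info}]
Lemma~\ref{queue} gives $\E|y_0|<\infty$, hence $h(y_0)<\infty$. The signs of
the jumps are independent of their sizes and times, and $\xi_0$ is independent
of $\cG$ and $H_0$ jointly. Hence
$\cI=I(H_0;y_0\mid\cG)=h(y_0\mid\cG)-h(\xi_0)<\infty$. By stationarity,
\[
h(y_n\mid\cT,y_1,\dots,y_{n-1})=h(y_0\mid\cT,y_{1-n},\dots,y_{-1}).
\]
By continuity of mutual information along increasing $\sigma$-fields, this
decreases to $h(y_0\mid\cT,(y_j)_{j<0})$. The limit equals $h(y_0\mid\cG)$,
because the signs and the positive jump times are independent of all other
variables involved. The chain rule now gives \eqref{rate}.

Finally, $\cI=0$ if and only if $H_0$ and $H_0+\xi_0$ are conditionally
independent given $\cG$. Different translates of the law of $\xi_0$ are
different laws, so this holds if and only if the conditional law of $H_0$ is
almost surely a point mass.
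\end{proof}

\begin{proof}[Proof of Proposition \ref{stable}]
We have $k(t)=\int_0^\infty e^{-xt}\mu(\dd x)$, where $\mu(\dd x)$ is a positive
multiple of $x^{-d}e^{-ax}\dd x$ and $\int x^{-1}\mu(\dd x)=a^d$. Put
$q_x(t)=\alpha\sum_{0\le T_j\le t}u_jz_je^{-x(t-T_j)}$. Then
$q_x(0)=\alpha z_0$, and for $t>0$ equation \eqref{lin} becomes
\[
\dot v=-cv-\int q_x\,\mu(\dd x),\qquad \dd q_x=-xq_x\,\dd t+\alpha v\,\dd S .
\]
Let $r=\alpha\E S_1$, $\lambda=ra^d<\beta$ and $\chi=\var S_1/(\E S_1)^2$.
Condition \eqref{cond} says that $\chi\sqrt{\beta\lambda}\le1$. For $b>0$ set
\[
g=a^{-d}\int\frac{\mu(\dd x)}{x+b}\in(0,1),\qquad
\bar q=\int\frac{q_x\,\mu(\dd x)}{x+b},\qquad
V=(v-\bar q)^2+\frac br\int\frac{q_x^2\,\mu(\dd x)}{x+b}.
\]
The continuous function $b\mapsto b+\lambda g$ tends to $\lambda$ as $b\to0$
and is unbounded. We may thus choose $b$ with
$b+\lambda g=\frac32\sqrt{\beta\lambda}$.

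Between jumps $v-\bar q$ has derivative $-cv-b\bar q$. At a jump of $S$ of size
$z$ it changes by $-\alpha za^dgv$. A direct computation shows that the
compensator of $V$ has density
\begin{equation}\label{gen}
-2(c+\lambda g)v(v-\bar q)+2b\bar q^{\,2}
-\frac{2b}r\int\frac{xq_x^2\,\mu(\dd x)}{x+b}
+\chi\lambda g(b+\lambda g)v^2 .
\end{equation}
Since $\int\mu(\dd x)/(x(x+b))=a^d(1-g)/b$, the Cauchy--Schwarz inequality
bounds the two middle terms together by
\[
-\frac{2b(b+\lambda g-\lambda)}{\lambda(1-g)}\,\bar q^{\,2}
\le-\beta\,\frac{3/2-g}{1-g}\,\bar q^{\,2}.
\]
Here we used $b\ge(\frac32-g)\sqrt{\beta\lambda}$ and
$b+\lambda g-\lambda\ge\frac12\sqrt{\beta\lambda}$. Furthermore,
\[
-2cv(v-\bar q)\le\tfrac12\beta\bar q^{\,2},\qquad
2\lambda gv\bar q\le\tfrac25\lambda gv^2+\tfrac52\beta g\bar q^{\,2},\qquad
\chi(b+\lambda g)\le\tfrac32 .
\]
The inequality $\frac12+\frac52g\le(\frac32-g)/(1-g)$ is equivalent to
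$5g^2-6g+2\ge0$, which always holds. So \eqref{gen} is at most
$(-2+\frac25+\frac32)\lambda gv^2=-\lambda gv^2/10$. Hence
$V_t+\frac{\lambda g}{10}\int_0^tv_s^2\dd s$ is a non-negative local
supermartingale. Its initial value is a constant multiple of $z_0^2$, and so
$\E\sum_nu_n^2=1+\rho\,\E\int_0^\infty v_t^2\,\dd t<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
Write $y=(y_1,\dots,y_N)$, $\xi=(\xi_1,\dots,\xi_N)$ and
$\xi^-=(\xi_j)_{j\le0}$. Given $(\cT,\xi^-)$, the map $\xi\mapsto y$ is a
triangular diffeomorphism with Jacobian one. So $y$ has conditional density
$\prod_nf_\xi(\xi_n(y))$, conditional entropy $Nh(\xi_0)$, and finite
conditional second moments. The $m$th component of its score is
\[
\sum_{n=m}^N\frac{f_\xi'}{f_\xi}(\xi_n)\,\frac{\partial\xi_n}{\partial y_m}.
\]
The factor $\partial\xi_n/\partial y_m$ has the law of $u_{n-m}$ and is a
function of $\cT$ and $(\xi_j)_{j<n}$. The summands are therefore orthogonal.
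By Proposition~\ref{stable}, the expected squared norm of the score is at most
$KN$, with $K$ independent of $N$.

Let $W$ be an independent standard normal vector. De Bruijn's identity and the
decrease of Fisher information under convolution \citep{Stam} give
$h(X+\epsilon W)\le h(X)+\frac12\epsilon^2\E|\nabla\log f_X(X)|^2$ for a vector
$X$ with finite second moments and finite Fisher information. Consequently,
\begin{equation}\label{smooth}
h(y\mid\cT)\le h(y+\epsilon W\mid\cT)\le
Nh(\xi_0)+\tfrac12\epsilon^2KN+I(\xi^-;y+\epsilon W\mid\cT).
\end{equation}
Put $R_n=H_n-\E(H_n\mid\cT,\xi_1,\dots,\xi_{n-1})$. Since $\xi$ is independent
of $(\cT,\xi^-)$, the last term of \eqref{smooth} is at most
\[
I(\xi^-;y+\epsilon W\mid\cT,\xi)\le
\sum_{n=1}^N\big(h(R_n+\epsilon W_n)-h(\epsilon W_n)\big).
\]
By stationarity and martingale convergence, $\E|R_n|\to0$. For a real variable
$X$, the entropy $h(X)$ equals $\log2+\E|X|$ minus the relative entropy of its
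law with respect to the standard Laplace law. Relative entropy is weakly lower
semicontinuous, so $h$ is upper semicontinuous under $L^1$ convergence. The sum
is therefore $o(N)$. From \eqref{rate} and \eqref{smooth} we get
$\cI\le\epsilon^2K/2$ for every $\epsilon>0$, and Lemma~\ref{info} applies.
\end{proof}

From now on $M_n,\Gamma_n,\Theta_n$ denote $M,\Gamma,\Theta$ computed with the
time origin moved to $T_n$.

\begin{proof}[Proof of Proposition \ref{growth}]
The sequence $(u_n)$ in \eqref{lin} is of the type considered in
Section~\ref{s4}, with $\cA_0$ generated by the noise before time $0$. On
$(T_n,T_{n+1})$ we have $\dot v=-cv-\alpha Q_n$. Continue $c$ and $v$ beyond
$T_n$ as if there were no further jumps. Rolle's theorem, applied to
$v\exp(\int c)$, shows that this continuation has at most $n+1$ zeros. Hence
$u_{n+1}\ne0$ almost surely. We can thus define predictable processes by
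\[
\phi(t)=\frac{v_t}{\alpha u_n},\qquad \psi(t)=\frac{Q_n(t)}{u_n},\qquad
K(t)=1+\int_{T_n}^tc_s\,\dd s,\qquad T_n<t\le T_{n+1}.
\]
Let $\phi_n,\psi_n,K_n$ be their values at $T_{n+1}$. Then
$\dot\phi=-c\phi-\psi$, and
\begin{equation}\label{step}
\log|u_{n+1}/u_n|\ge\log\alpha-\log K_n-\log^-(K_n|\phi_n|),
\end{equation}
where $\log^-x=\max(-\log x,0)$.

\emph{The term $\log K_n$.} We always have
$K_n\le\alpha(1+\kappa(T_{n+1}-T_n))$. If $M_{n+1}>0$, the corresponding
maximiser is at least $T_{n+1}-T_n$ by Lemma~\ref{queue}(i). In that case
$M_{n+1}=M_n+\int_{T_n}^{T_{n+1}}(Y_t-\kappa)\dd t$, and \eqref{logvol} and
Lemma~\ref{queue}(ii) give
\[
K_n-1=(H_{n+1}-\alpha M_{n+1})-(H_n-\alpha M_n)\le\log(2\Gamma_{n+1}).
\]
It follows that
\begin{equation}\label{Kn}
\E\log K_n\le(1-p)\log\alpha+C .
\end{equation}

\emph{The term $\log^-(K_n|\phi_n|)$.} For $\epsilon>0$ let $F$ be $\phi$
truncated to $[-\epsilon/K,\epsilon/K]$. On each gap $F$ is absolutely
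continuous, $|F|\le\epsilon$, and almost everywhere
\[
\big|\dot F+\psi\one_{\{K|\phi|<\epsilon\}}\big|\le\epsilon c/K .
\]
Split the gap at the zeros of $\psi$ and integrate over each of the $Z_n+1$
pieces. This yields
\[
\int_{T_n}^{T_{n+1}}|\psi|\one_{\{K|\phi|<\epsilon\}}\,\dd t
\le\epsilon\,(2Z_n+2+\log K_n).
\]
Take $\epsilon=e^{-2D}$. The compensation formula, Theorem~\ref{zeros} and
\eqref{Kn} give
\[
\sum_{n<N}\PP\big(K_n|\phi_n|<e^{-2D},\,|\psi_n|\ge e^{-D}\big)
\le\rho e^D\,\E\int_0^{T_N}|\psi|\one_{\{K|\phi|<\epsilon\}}\,\dd t
\le CNe^{-D}\log\alpha .
\]
Proposition~\ref{small} with $j=n$ shows that $\E\log^-|\psi_n|\le C$.
Integration over $D>0$ now gives
\[
\frac1N\sum_{n<N}\E\log^-(K_n|\phi_n|)
\le C+2\int_0^\infty\min(1,Ce^{-D}\log\alpha)\,\dd D\le C\log\log\alpha .
\]
Insert this and \eqref{Kn} into \eqref{step}, and sum over $n<N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cover}]
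Let $\cP=\cT\vee\sigma(\xi_j,j<0)$ and $y=(y_1,\dots,y_N)$. Let $m_n$ be the
variable $\lceil\log_2(2+\alpha B(s^*))\rceil$, computed with the time origin
at $T_n$. Define the discrete labels
\[
U_0=\lfloor\xi_0\rfloor,\qquad
U_n=(\lfloor\xi_n\rfloor,\Theta_n,m_n)\quad(1\le n\le N),\qquad
\ell=\lfloor\log^+|u_N|\rfloor,
\]
and let $U$ be their collection. By Lemma~\ref{queue}(i),
$\E\log\Theta_n\le C$ and $\E\log m_n\le C\log\log\alpha$. From \eqref{lin} we
get $|u_N|\le\prod_{j<N}(1+\alpha a^dz_j)$, so $\E\ell=O(N)$ for fixed
$\alpha$. A positive integer variable $X$ satisfies
$\Ent(X)\le1+2\E\log X$, by comparison with the weights $6/(\pi n)^2$. Hence
\begin{equation}\label{labels}
\Ent(U)\le CN\log\log\alpha+o(N).
\end{equation}

Fix the variables generating $\cP$, the observations $y$, and a value of $U$.
Let $E_n$ be the set of $s\in\R$ for which the innovations
$x_0(s),\dots,x_n(s)$ produce the given labels $U_0,\dots,U_n$. For a compact
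interval $A$ of positive length, let $\mathbb D(A)$ be the open complex disc
with the same centre and radius $4|A|$. Call $A$ \emph{$n$-regular} if
$x_0,\dots,x_n$ extend analytically to $\mathbb D(A)$ and satisfy
$|x_j'|\le1/|A|$ there. Subintervals of $n$-regular intervals are $n$-regular.

We claim that, up to finitely many points, $E_n$ is covered by at most
$\prod_{j=1}^nC\Theta_jm_j^3$ intervals that are $n$-regular. For $n=0$, take
the closure of $E_0$. For the induction step, cut an $(n-1)$-regular interval
into $8\Theta_n$ equal parts, and let $A$ be a part containing a point
$s\in E_n$. On $\mathbb D(A)$ we have $|x_j-x_j(s)|<1/\Theta_n$ for $j<n$. Let
$w$ be the prescribed value of $\lfloor\xi_n\rfloor$ and put $m=m_n+1$. By
Lemma~\ref{queue}(iii), $x_n$ is analytic on $\mathbb D(A)$ and
$|x_n-w|\le2^m$ there.

Let $P$ be the Taylor polynomial of degree $m$ of $x_n-w$ at the centre of $A$.
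It has real coefficients. By Cauchy's estimates, $|x_n-w-P|\le1$ on the
concentric disc of radius $2|A|$. So $E_n\cap A$ lies in
$\{s\in A:|P(s)|\le2\}$, which has at most $m+1$ components. Let $A'$ be a
component of positive length. Markov's inequality,
$\sup_{A'}|P'|\le2m^2|A'|^{-1}\sup_{A'}|P|$ \citep[Section~5.1]{BE}, can be
iterated and combined with Taylor's formula. This gives $|P|\le2e^2$, and hence
$|x_n-w|\le16$, at all complex points within distance $|A'|/m^2$ of $A'$.
Within half that distance, Cauchy's estimate gives $|x_n'|\le32m^2/|A'|$.
Cutting $A'$ into $32m^2$ equal parts therefore produces $n$-regular intervals.
Their total number is at most $8\Theta_n(m+1)\,32m^2$, which proves the claim.

An $N$-regular interval that contains a point with $\log^+|x_N'|\ge\ell$ has
length at most $e^{-\ell}$. Given $(\cP,y,U)$, the variable $\xi_0$ thus lies
in a known set of measure at most $e^{-\ell}\prod_{n=1}^NC\Theta_nm_n^3$.
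Together with \eqref{labels}, this gives
\[
h(\xi_0\mid\cP,y)\le h(\xi_0\mid\cP,y,U)+\Ent(U)
\le-\E\ell+CN\log\log\alpha+o(N).
\]
On the other hand, by \eqref{rate},
\[
h(\xi_0)-h(\xi_0\mid\cP,y)=h(y\mid\cP)-h(y\mid\cP,\xi_0)
\le h(y\mid\cT)-Nh(\xi_0)=N\cI+o(N).
\]
The assertion follows from the last two displays.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Propositions~\ref{growth} and \ref{cover} give the lower bound in (i). Since
$p>0$, non-invertibility for large $\alpha$ follows from Lemma~\ref{info}.

Let $\widehat H$ be $\cG$-measurable and
$A=\{M>0,\ |H_0-\widehat H|\le\alpha^\theta\}$. Let $q$ be the equally weighted
mixture of three Cauchy densities, with location and scale $(0,1)$,
$(\widehat H,\alpha^\theta)$ and $(0,\alpha)$. Then
$h(y_0\mid\cG)\le-\E\log q(y_0)$. Bound $q$ from below by its first term on
$\{M=0\}$, by its second term on $A$, and by its third term otherwise. By
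Lemma~\ref{queue}(ii), in each case the standardised value of $y_0$ has modulus
at most $1+|\xi_0|+M+\log(2\Gamma)$. This variable is integrable and does not
depend on $\alpha$. Hence
\[
\cI\le p\log\alpha-(1-\theta)\PP(A)\log\alpha+C .
\]
This proves the upper bound in (i). Comparison with the lower bound gives
\[
\PP(A)\le\frac{C\log\log\alpha}{(1-\theta)\log\alpha},
\]
uniformly in $\widehat H$. So
$\PP(|H_0-\widehat H|>\alpha^\theta)\ge p-\PP(A)=p-o(1)$. Finally,
$\PP(|H_0|>\alpha^\theta)\to p$ by Lemma~\ref{queue}(ii), and (ii) follows.
\end{proof}

\subsection*{Proofs of Section \ref{s4}}

\begin{proof}[Proof of Lemma \ref{det}]
Put $\hat x=(K-x)/(K+x)\in[0,1)$. Then
\[
(x+w)^{d-1}=\Big(\frac{2K}{(K+x)(K+w)}\Big)^{1-d}(1-\hat x\hat w)^{d-1}.
\]
The prefactors contribute at least $(2K)^{-m(1-d)}$ to the determinant. All
Taylor coefficients of $(1-t)^{d-1}$ are at least $1$. Order the $\hat x_l$ and
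the $\hat w_i$ increasingly, and expand $\det((1-\hat x_l\hat w_i)^{d-1})$ by
the Cauchy--Binet formula. Generalised Vandermonde determinants with ordered
non-negative nodes are non-negative, so every term is non-negative. The term
with exponents $0,\dots,m-1$ is at least
$\prod_{l<i}|\hat x_l-\hat x_i||\hat w_l-\hat w_i|$. It remains to note that
$|\hat x_l-\hat x_i|\ge|x_l-x_i|/(2K)$, and likewise for $w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{steer}]
After rescaling the $w_i$ and changing coordinates, we may assume that
$\epsilon=1$ and that $(b_i)_{i\in J}$ is the standard basis. We show by
induction on $R$, for all $0\le m\le R$ and all Borel $f\ge0$, that
\[
\E\big[f(X);\ |w_i|\ge1\text{ for }i\in J\big]\le C^R\|f\|_{L^3(\R^m)} .
\]
For $m=0$ the function $f$ is a number, equal to its norm, and there is nothing
to prove. Otherwise integrate out $z_{R-1}$, and write $b=b_{R-1}$.

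Suppose $R-1\notin J$. As $f_z$ is non-increasing, it is a mixture of uniform
densities on intervals $[0,t]$. So for all $x'\in\R^m$ and $w\in\R$,
\[
\E f(x'+wz_0b)\le f^*(x'):=
\max\Big\{f(x'),\ \sup_{t\ne0}\frac1t\int_0^tf(x'+sb)\,\dd s\Big\}.
\]
The one-dimensional Hardy--Littlewood maximal inequality and Fubini's theorem
give $\|f^*\|_3\le C\|f\|_3$, with an absolute constant. Apply the induction
hypothesis to $f^*$.

Suppose $R-1\in J$. For $|w|\ge1$, H\"older's inequality and \eqref{conc} give
\[
\E f(x'+wz_0b)\le\|f_z\|_{3/2}\Big(\int_\R f(x'+sb)^3\,\dd s\Big)^{1/3}.
\]
The last factor depends only on the other $m-1$ coordinates of $x'$, and its
norm in $L^3(\R^{m-1})$ is $\|f\|_3$. Project all vectors onto these
coordinates and apply the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Proposition \ref{small}]
The event is empty if $u_j=0$. Otherwise condition on $\cA_j$ and divide by
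$u_j$, so that $u_j=1$. Put $R=n-j+1$, $m=\lceil D^{1/4}\rceil$ and
$\delta=\exp(-D^{1/3})$. All estimates below are for large $D$.

Let $t_1-T_n,\dots,t_m-T_n$ be i.i.d.\ exponential with rate $\rho$,
independent of everything else, and put $X=(Q_n(t_l))_{l\le m}$. Given $\cA_n$
and $z_n$, the coordinates of $X$ are independent copies of $Q_n(T_{n+1})$. By
Jensen's inequality,
\begin{equation}\label{power}
\PP\big(|Q_n(T_{n+1})|<e^{-D}\big)^m\le\PP\big(\|X\|_\infty<e^{-D}\big).
\end{equation}
Outside an event of probability $C(R+m^2)\delta$, the points
$T_j,\dots,T_n,t_1,\dots,t_m$ are $\delta$-separated and lie in an interval of
length $1/\delta$. Condition on such a configuration. Then
\[
X=x+\sum_{i=j}^nu_iz_ib_i,\qquad b_i=(k(t_l-T_i))_{l\le m},\qquad
|b_i|\le k(0)\sqrt m,
\]
where $x$ and the $b_i$ are deterministic. The volume of a parallelepiped is at
least the modulus of any maximal minor. By Lemma~\ref{det}, any $m'\le m$ of
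the $b_i$ therefore span an $m'$-dimensional volume of at least
$\exp(-CD^{5/6})$. Consequently, with a larger $C$, the vector $b_j$ has
distance at least $\exp(-CD^{5/6})$ from the span of any $m-1$ or fewer of the
others.

Let $J^*=\{i:j\le i\le n,\ |u_i|\ge e^{-D/2}\}$, so that $j\in J^*$. By
Lemma~\ref{steer} and a union bound over sets of $m$ indices,
\[
\PP\big(\|X\|_\infty<e^{-D},\,\#J^*\ge m\big)\le
R^mC^R\big(2^me^{-mD/2}e^{CD^{5/6}}\big)^{1/3}\le e^{-D},
\]
because $mD\ge D^{5/4}$ and $R\le D^{6/5}+1$.

Next fix one of the at most $R^m$ sets $J\ni j$ with fewer than $m$ elements.
Choose a unit vector $\mathbf n$ orthogonal to all $b_i$ with
$i\in J\setminus\{j\}$, such that
$|\langle\mathbf n,b_j\rangle|\ge\exp(-CD^{5/6})$. Suppose that $J^*=J$,
$\|X\|_\infty<e^{-D}$ and $\sum_{i=j}^nz_i\le e^{D/8}$. Then
\[
|\langle\mathbf n,x\rangle+z_j\langle\mathbf n,b_j\rangle|
\le\sqrt m\,\big(e^{-D}+k(0)e^{-3D/8}\big).
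\]
So $z_j$ lies in a deterministic interval of length $e^{-D/4}$, which has
probability at most $Ce^{-D/8}$ by \eqref{conc}. Also
$\PP(\sum_{i=j}^nz_i>e^{D/8})\le CRe^{-D/8}$.

Altogether, the right side of \eqref{power} is at most
\[
C(R+m^2)\delta+e^{-D}+C(R^m+R)e^{-D/8}\le\exp(-D^{1/3}/2).
\]
Take the $m$th root, and note that $\frac13-\frac14>\frac1{13}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zeros}]
For $s\ge0$ let $n(s)=\max\{n:T_n\le s\}$. The function $Q_n$ is analytic off
$(-\infty,T_n-a]$ and is not identically zero. On that half-line we use its
boundary values from above. Define
\[
\ell(s,t)=\log|Q_{n(s)}(t)|,\qquad g(s)=\ell(s,s),\qquad
\Delta(s,t)=\ell(s,t)-g(s).
\]

\emph{Step 1: Jensen's formula.} Put $r=a/2$ and
\[
J(s)=\frac1{2\pi}\int_0^{2\pi}\Delta(s,s+re^{i\vartheta})\,\dd\vartheta
=\sum_{\zeta:\,Q_{n(s)}(\zeta)=0}\log^+\frac r{|\zeta-s|}\ \ge0 ,
\]
with zeros counted by multiplicity. We shall prove that
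\begin{equation}\label{goal}
\E\int_0^TJ(s)\,\dd s\le CT,\qquad T\ge1 .
\end{equation}
To see that this suffices, note that the zeros $t>T_n$ of $Q_n$ are determined
by $\cA_n$ and $z_n$. Given these and $T_{n+1}>t$, we have $T_{n+1}>t+r$ with
probability $e^{-\rho r}$. In that case $t$ contributes at least
$\int_0^r\log(r/x)\dd x=r$ to the integral of $J$ over $[t,t+r]$. Since
$Z_n\le n$,
\[
\E\sum_{n<N}Z_n\le\frac{e^{\rho r}}r\,\E\int_0^{T+r}J(s)\,\dd s+N^2\PP(T_N>T).
\]
For $T=1+2N/\rho$, Chebyshev's inequality and \eqref{goal} bound this by $CN$.

\emph{Step 2: passage to the real line.} For a bounded analytic function on the
upper half-plane, the logarithm of the modulus is at most the Poisson integral
of its boundary values \citep[Chapter~II]{Gar}. The same holds for $Q_n$.
Indeed, $Q_n$ becomes bounded after multiplication by
$\prod_{j\le n}\big((\zeta-T_j+a)/(\zeta-T_j+a+i)\big)^2$, and for this factor
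the Poisson formula is an equality. Using $|Q_n(\bar\zeta)|=|Q_n(\zeta)|$ and
averaging the Poisson kernel over the upper semicircle, we obtain
\begin{equation}\label{poisson}
J(s)\le\int_0^\infty\omega(x)\big[\Delta(s,s+x)+\Delta(s,s-x)\big]\,\dd x,
\qquad\omega(x)=\frac1{\pi^2x}\log\Big|\frac{x+r}{x-r}\Big| .
\end{equation}
Here $\omega$ is an even probability density on $\R$, and
$\omega(x)=O(x^{-2})$ as $x\to\infty$.

\emph{Step 3: envelopes.} Define
\begin{gather*}
m(s)=\max_{j\le n(s)}\log|u_j|,\qquad
e(s)=\max_{j\le n(s)}\big(\log|u_j|-(n(s)-j)^{5/6}\big),\\
\Lambda=m-e,\qquad b=(e-g)_+,\qquad
A(t)=\log\Big(1+\sum_{j\ge0}z_j|k(t-T_j)|\Big),
\end{gather*}
where $|k(x)|=|d||a+x|^{d-1}$ for $x\in\R$. Then
$0\le\Lambda(s)\le n(s)^{5/6}$. Proposition~\ref{small} gives, for $D\ge D_0$,
\[
\PP\big(b(T_{n+1}-)>D\big)\le\sum_{i\ge0}\exp\big(-(D+i^{5/6})^{1/13}\big),
\]
so $\E\,b(T_{n+1}-)^2\le C$. By the compensation formula and the
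Cauchy--Schwarz inequality,
\begin{equation}\label{bint}
\E\int_0^Tb(s)\,\dd s\le C\sum_{n\ge0}\PP(T_{n+1}\le T)^{1/2}\le CT .
\end{equation}
Moreover $A(t)\le\sum_j\log(1+z_j|k(t-T_j)|)$, and the function
$\log(1+|k|\,\E z_0)$ is integrable over $\R$. Hence
\begin{equation}\label{Aint}
\E\int_x^{x+T}A(t)\,\dd t\le CT\qquad\text{for all }x\in\R .
\end{equation}

\emph{Step 4: a bound for pairs of times.} For $s\ge0$ and $t\in\R$ we have
$\ell(s,t)\le m(s)+A(t)$, and therefore
\begin{equation}\label{crude}
\Delta(s,t)\le\Lambda(s)+b(s)+A(t).
\end{equation}
Now let $0\le s<t$, and put $\nu=\nu(s,t)=(n(t)-n(s))^{5/6}$ and
$\bar g=g+b=\max(g,e)$. The functions $Q_{n(s)}$ and $Q_{n(t)}$ differ by the
terms with $n(s)<j\le n(t)$, and for these $\log|u_j|\le e(t)+\nu$. It follows
that
\begin{align*}
\ell(s,t)&\le\min\{\bar g(t),m(s)\}+\nu+A(t),\\
\ell(t,s)&\le\max\{\bar g(s),e(t)\}+\nu+A(s).
\end{align*}
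The sum of this minimum and this maximum, minus $\bar g(s)+\bar g(t)$, equals
\begin{align*}
(e(t)-\bar g(s))_+-(\bar g(t)-m(s))_+
&\le(e(t)-e(s))_+-(e(t)-m(s))_+\\
&\le\big(e(t)-e(s)+\nu\big)-\big(m(t)-m(s)-\nu\big).
\end{align*}
The last step uses $e(t)\ge e(s)-\nu$, which follows from subadditivity of
$x^{5/6}$, and $m(t)\le\max\{m(s),e(t)+\nu\}$. We conclude that
\begin{equation}\label{pair}
\Delta(s,t)+\Delta(t,s)\le\Lambda(s)-\Lambda(t)+4\nu(s,t)+(A+b)(s)+(A+b)(t).
\end{equation}

\emph{Step 5: integration.} By \eqref{crude}, the integrand in \eqref{poisson}
has a positive part that is integrable jointly in $x$, in $s\in[0,T]$ and in
the randomness. So we may interchange the integrations. Put
\[
\Sigma(x)=\int_0^T\big[\Delta(s,s+x)+\Delta(s,s-x)\big]\,\dd s .
\]
For $x\ge T$, estimates \eqref{bint}--\eqref{crude} give
$\E\Sigma(x)\le CT(1+T^{5/6})\le CT(1+x^{5/6})$. For $0<x<T$ write
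\[
\Sigma(x)=\int_0^{T-x}\!\big[\Delta(s,s+x)+\Delta(s+x,s)\big]\dd s
+\int_{T-x}^T\!\Delta(s,s+x)\,\dd s+\int_0^x\!\Delta(s,s-x)\,\dd s .
\]
Apply \eqref{pair} to the first integral and \eqref{crude} to the other two.
Since $\int_0^{T-x}(\Lambda(s)-\Lambda(s+x))\dd s\le\int_0^x\Lambda(s)\dd s$,
the terms containing $\Lambda$ add up to at most $3x\,n(T)^{5/6}$. This has mean
at most $CxT^{5/6}\le CTx^{5/6}$. Further, $\E\nu(s,s+x)\le(\rho x)^{5/6}$.
With \eqref{bint} and \eqref{Aint} we again obtain
$\E\Sigma(x)\le CT(1+x^{5/6})$. Since
$\int_0^\infty\omega(x)(1+x^{5/6})\dd x<\infty$, inequality \eqref{poisson}
yields \eqref{goal}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Asmussen(2003)]{Asm}
Asmussen, S. (2003). \emph{Applied Probability and Queues} (2nd ed.). Springer.

\bibitem[Blasques et~al.(2016)]{BGKW}
Blasques, F., P. Gorgi, S.~J. Koopman, and O. Wintenberger (2016). Feasible
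invertibility conditions for maximum likelihood estimation for
observation-driven models. arXiv:1610.02863.

\bibitem[Borwein and Erd\'elyi(1995)]{BE}
Borwein, P. and T. Erd\'elyi (1995). \emph{Polynomials and Polynomial
Inequalities}. Springer.

\bibitem[Carmona and Coutin(1998)]{CC}
Carmona, P. and L. Coutin (1998). Fractional Brownian motion and the Markov
property. \emph{Electron. Commun. Probab.} 3, 95--107.

\bibitem[Chan and Tong(2010)]{CT}
Chan, K.-S. and H. Tong (2010). A note on the invertibility of nonlinear ARMA
models. \emph{J. Statist. Plann. Inference} 140, 3709--3714.

\bibitem[Garnett(1981)]{Gar}
Garnett, J.~B. (1981). \emph{Bounded Analytic Functions}. Academic Press.

\bibitem[Granger and Andersen(1978)]{GA}
Granger, C.~W.~J. and A. Andersen (1978). On the invertibility of time series
models. \emph{Stochastic Process. Appl.} 8, 87--92.

\bibitem[Gray(2011)]{Gray}
Gray, R.~M. (2011). \emph{Entropy and Information Theory} (2nd ed.). Springer.

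\bibitem[Haug et~al.(2015)]{HKS}
Haug, S., C. Kl\"uppelberg, and G. Straub (2015). Fractionally integrated
COGARCH processes. arXiv:1501.03694.

\bibitem[Kl\"uppelberg et~al.(2004)]{KLM}
Kl\"uppelberg, C., A. Lindner, and R. Maller (2004). A continuous-time GARCH
process driven by a L\'evy process: stationarity and second-order behaviour.
\emph{J. Appl. Probab.} 41, 601--622.

\bibitem[Levin(1963)]{Levin}
Levin, J.~J. (1963). The asymptotic behavior of the solution of a Volterra
equation. \emph{Proc. Amer. Math. Soc.} 14, 534--541.

\bibitem[Nelson(1991)]{Nel}
Nelson, D.~B. (1991). Conditional heteroskedasticity in asset returns: a new
approach. \emph{Econometrica} 59, 347--370.

\bibitem[Pesin(1977)]{Pesin}
Pesin, Ya.~B. (1977). Characteristic Lyapunov exponents and smooth ergodic
theory. \emph{Russian Math. Surveys} 32(4), 55--114.

\bibitem[Ranade and Sahai(2019)]{RS}
Ranade, G. and A. Sahai (2019). Control capacity. \emph{IEEE Trans. Inform.
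Theory} 65, 235--254.

\bibitem[Sauri(2015)]{Sauri}
Sauri, O. (2015). Invertibility of infinitely divisible continuous-time moving
average processes. arXiv:1505.00196.

\bibitem[Sorokin(2011)]{Sor}
Sorokin, A. (2011). Non-invertibility criteria in some heteroscedastic models.
arXiv:1104.3318.

\bibitem[Stam(1959)]{Stam}
Stam, A.~J. (1959). Some inequalities satisfied by the quantities of
information of Fisher and Shannon. \emph{Information and Control} 2, 101--112.

\bibitem[Straumann and Mikosch(2006)]{SM}
Straumann, D. and T. Mikosch (2006). Quasi-maximum-likelihood estimation in
conditionally heteroscedastic time series: a stochastic recurrence equations
approach. \emph{Ann. Statist.} 34, 2449--2495.

\bibitem[Tong(1990)]{Tong}
Tong, H. (1990). \emph{Non-linear Time Series: A Dynamical System Approach}.
Oxford University Press.

\bibitem[Wintenberger(2013)]{Win}
Wintenberger, O. (2013). Continuous invertibility and stable QML estimation of
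the EGARCH(1,1) model. \emph{Scand. J. Statist.} 40, 846--867.

\bibitem[Yomdin(1987)]{Yom}
Yomdin, Y. (1987). Volume growth and entropy. \emph{Israel J. Math.} 57,
285--300.

\end{thebibliography}

\end{document}
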